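# What the Pairwise-Distance Entropy Estimator Maximizes: A Sharp Threshold for Spherical Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise-distance entropy estimator (PairDist) has been proposed as a regularizer for self-supervised learning because, unlike the covariance criterion of VICReg, it bounds the entropy from below. We ask which embedding distribution maximizes it. Entropy at fixed variance is maximized by a Gaussian, but PairDist behaves differently. In every dimension $K\ge128$, with a penalty of weight $\lambda$ on the mean squared norm, there are exactly three regimes. For $\lambda\ge1$ the optimum collapses to a point. For $\frac12\le\lambda<1$ the unique optimum is the uniform law on a sphere, although no normalization is imposed. For $0<\lambda<\frac12$ every optimum is singular, has unbounded support, and breaks rotational symmetry. Under the VICReg covariance target, the sphere is optimal exactly up to a signal-to-noise ratio of $\frac83-O(1/K)$.

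## 1 Introduction

Self-supervised learning (SSL) methods pair an invariance loss with a regularizer that spreads the embeddings out. SimCLR [4] normalizes the embeddings and makes them repel each other on a sphere. VICReg [2] leaves them unnormalized and controls their covariance.

Shwartz-Ziv et al. [1] interpret these regularizers as entropy estimators for a Gaussian mixture. They observe that VICReg maximizes an upper bound on the entropy, and they propose maximizing the pairwise-distance lower bound of Kolchinsky and Tracey [3] instead. This improves accuracy in their experiments. They determine the optimum of the upper bound, but not that of the lower bound.

The two problems are quite different. The upper bound depends only on the covariance, whereas PairDist is a nonconcave functional of the whole distribution. In this paper, we determine its global maximizer over an explicit range of parameters and show that this range is exact. Within it, PairDist forces all embeddings to have the same norm. The spherical geometry that SimCLR imposes is therefore a consequence of the PairDist objective.

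We make three contributions:

1. We prove that a uniform spherical law is the unique maximizer of norm-penalized PairDist for $\frac12\le\lambda<1$, with no symmetry or regularity assumption on its competitors (Section 3.1).
2. We show that the threshold $\frac12$ is sharp, and that below it no maximizer is bounded, absolutely continuous, or rotation invariant (Section 3.2).
3. We find the corresponding threshold under the VICReg covariance target. Up to that threshold, the PairDist optimum has true entropy within $1.15$ nats of the maximum (Section 4).

## 2 Background & Preliminaries

### 2.1 The Pairwise-Distance Estimator

Following [1, Appendix K], model the embedding as a mixture $Z\sim\sum_i c_i\,\mathcal N(m_i,\sigma^2I_K)$. With the Bhattacharyya distance between components, the bound of [3] reads

$$h(Z)\ \ge\ \frac K2\log(2\pi e\sigma^2)-\sum_i c_i\log\sum_j c_j\,e^{-|m_i-m_j|^2/8\sigma^2}.$$

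Set $x_i=m_i/2\sigma$ and let $\mu$ be the law that gives $x_i$ weight $c_i$. The second term is then

$$F(\mu)=-\int\log g_\mu\,d\mu,\qquad g_\mu(x)=\int k(x,y)\,d\mu(y),\qquad k(x,y)=e^{-|x-y|^2/2}.$$

Using another Chernoff distance, or the KL divergence, only changes the unit of length.

We study $F$ on all laws on $\mathbb R^K$ with finite second moment $M(\mu)=\int|x|^2d\mu$. Expanding a nondegenerate law increases $F$, so its scale must be controlled. We consider both a penalty $\lambda M(\mu)$ and a covariance constraint.

Jensen's inequality gives

$$0\le F(\mu)\le\tfrac12\iint|x-y|^2\,d\mu\,d\mu\le M(\mu),$$

and $F=M$ only for the point mass at the origin. This point mass is therefore the unique maximizer of $F-\lambda M$ when $\lambda\ge1$.

### 2.2 Uniform Laws on Spheres

Let $\omega_\kappa$ be the uniform law on $\{|x|^2=\kappa\}$, and define

$$\Lambda(t)=\int e^{tx_1}\,d\omega_1(x),\qquad A(t)=\Lambda'(t)/\Lambda(t).$$

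The function $A$ is the mean resultant length of the von Mises–Fisher distribution. It increases strictly from $0$ to $1$ on $[0,\infty)$. A direct computation gives

$$F(\omega_\kappa)=\kappa-\log\Lambda(\kappa).$$

Thus the best sphere for $F-\lambda M$ satisfies $A(\kappa)=1-\lambda$. The question is whether any other law does better.

### 2.3 Entropy Estimators and Embedding Geometry

The closest earlier result is due to Wang and Isola [5]. They show that the uniform law maximizes $F$ among laws *already confined to a sphere*. Zhao et al. [6] give quantitative comparisons in the same setting. Betser et al. [8] derive Gaussian projections for contrastive representations, using a thin-shell assumption to handle their norms. Ahnouch and Elaachak [9] point out that a normalized contrastive term leaves the law of the norm undetermined.

For unnormalized embeddings, Eysenbach et al. [7] use the kernel $k$ and a mean squared norm constraint in a temporal contrastive objective. They assume a Gaussian marginal, motivated by maximum entropy. Our results show that the entropy term alone selects a different law.

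Finally, $F$ is the order-one similarity-sensitive entropy of Leinster and Cobbold [10]. On a compact space without moment constraints, maximizing it reduces to minimizing the quadratic energy $\iint k\,d\mu\,d\mu$ [11]. That reduction relies on $g_\mu$ being constant on the support of the maximizer, which can fail in the presence of a penalty.

## 3 Maximizing PairDist under a Norm Penalty

### 3.1 The Spherical Regime

**Theorem 1.** *Let $K\ge128$ and $\frac12\le\lambda<1$, and define $\kappa$ by $A(\kappa)=1-\lambda$. Every law $\mu$ on $\mathbb R^K$ with finite second moment satisfies*

$$F(\mu)-\lambda M(\mu)\ \le\ F(\omega_\kappa)-\lambda\kappa,$$

*with equality if and only if $\mu=\omega_\kappa$.*

*Proof.* See Appendices B and C. ∎

The penalty sees only the average squared norm. Nevertheless, every embedding has norm exactly $\sqrt\kappa$ at the optimum.

The proof has two steps. We first bound $\exp(\lambda M-F)$ from below by the quadratic energy of a reweighting of $\mu$. The kernel of this energy contains an extra factor that charges pairs of points with different norms. We then place a positive semidefinite kernel underneath it that is tight on the sphere.

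The second step follows the linear programming method for energy minimization [12]. Our auxiliary kernel is a truncated version of the variable-width Gaussian kernels of [13]. The extra factor from the first step pays for the variation in width.

### 3.2 Beyond the Threshold

**Theorem 2.** *Let $K\ge2$ and $0<\lambda<\frac12$. Then $F-\lambda M$ has a maximizer, and every maximizer $\mu$ has the following properties:*

1. *Its support is unbounded.*
2. *Its support has Lebesgue measure zero.*
3. *It is not invariant under the rotation group.*

*Proof.* See Appendix D. ∎

The value $\frac12$ has a simple interpretation. A rare outlier at a distant point $x$ gains about $|x|^2/2$ in estimated entropy and pays $\lambda|x|^2$ in penalty. Theorem 1 says that no other change, small or large, defeats the sphere before these outliers do.

For $K\ge128$, the regimes are as follows.

| Penalty | Maximizers of $F-\lambda M$ |
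|---|---|
| $\lambda\ge1$ | the point mass at the origin |
| $\frac12\le\lambda<1$ | the uniform law on the sphere with $A(\kappa)=1-\lambda$ |
| $0<\lambda<\frac12$ | singular, unbounded laws that are not rotation invariant |

In particular, no value of $\lambda>0$ selects a law with a density.

## 4 PairDist and the VICReg Covariance Target

### 4.1 The Exact Threshold

Let $\kappa_K=A^{-1}(\frac12)$. Lemma A.1 gives $\frac23(K-1)\le\kappa_K\le\frac23K$.

**Theorem 3.** *Let $K\ge128$.*

1. *If $0<\kappa\le\kappa_K$, then $\omega_\kappa$ is the unique maximizer of $F$ subject to $M\le\kappa$. Every maximizing sequence converges to it in the 2-Wasserstein distance.*
2. *If $\kappa>\kappa_K$, then some centered law with covariance $(\kappa/K)I$ has a strictly larger value of $F$ than $\omega_\kappa$.*

*Proof.* See Appendix E. ∎

In the original units, suppose the component means are centered and have covariance $\gamma^2I$. Then $\kappa=K\gamma^2/4\sigma^2$, so the sphere is optimal if and only if

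$$\frac{\gamma^2}{\sigma^2}\le\frac{4\kappa_K}{K},\qquad\text{where}\qquad \frac83\Big(1-\frac1K\Big)\le\frac{4\kappa_K}K\le\frac83 .$$

The theorem also applies to large finite datasets. For $\kappa\le\kappa_K$, optimal $N$-point configurations with $M\le\kappa$ form a maximizing sequence as $N\to\infty$ (Appendix E). Hence $\frac1N\sum_i(|x_i|-\sqrt\kappa)^2\to0$.

### 4.2 Estimated vs. True Entropy

Spherical inputs are classically near-optimal for the Gaussian channel [15]. Together with Theorem 3, this supports the proposal of [1] to maximize the lower bound.

**Corollary 4.** *Let $K\ge128$ and $\gamma^2/\sigma^2\le4\kappa_K/K$. Suppose the law of the component means maximizes PairDist among centered laws with covariance $\gamma^2I$. Then*

$$h(Z)\ \ge\ \frac K2\log\big(2\pi e(\gamma^2+\sigma^2)\big)-1.15 .$$

*Proof.* See Appendix E. ∎

The first term is the largest entropy that the covariance allows. The loss of $1.15$ nats is a total over all $K$ coordinates.

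### 4.3 PairDist vs. SimCLR

Let $X,X'$ be the embeddings of two views, with common law $\mu$. Consider the loss

$$\tfrac12\mathbb E|X-X'|^2-F(\mu)+\lambda M(\mu).$$

Assume the setting of Theorem 1, and assume as in [5] that a perfectly invariant encoder with law $\omega_\kappa$ exists. Then the minimizers of this loss are exactly those encoders.

On the sphere, write $X=\sqrt\kappa\,V$ and $X'=\sqrt\kappa\,V'$, and let $V''$ be an independent copy of $V$. Up to a constant, the loss becomes

$$-\kappa\,\mathbb E\langle V,V'\rangle+\mathbb E_V\log\mathbb E_{V''}\,e^{\kappa\langle V,V''\rangle}.$$

This is the infinite-batch SimCLR loss at temperature $1/\kappa$. In this regime, the characterization of Wang and Isola therefore holds without their normalization assumption.

## 5 Limitations

Our theorems concern global optima with a fixed isotropic component variance. They do not describe training dynamics or the trade-off that arises when invariance cannot be achieved. For $\lambda<\frac12$ we prove properties of the maximizers but do not identify them.

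We have not optimized the constant $128$. Some restriction on the dimension is necessary, since Theorem 1 fails for $K=1$ and $\lambda=\frac12$ (Appendix D).

## 6 Conclusions

We determined exactly when PairDist is maximized by a uniform spherical law in dimensions $K\ge128$. The threshold on the norm penalty does not depend on the dimension. Above it, and until collapse, PairDist normalizes the embeddings and nearly maximizes their true entropy. Below it, the estimator rewards outliers and its maximizers lose rotational symmetry. Whether these maximizers are discrete remains open.

# Appendix

## Table of Contents

- Appendix A collects standard facts about $\Lambda$.
- Appendix B bounds the objective by a quadratic energy.
- Appendix C bounds that energy and proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorem 3 and Corollary 4.

Throughout, $J(\mu)=\lambda M(\mu)-F(\mu)$ is the quantity to be minimized. We write $g=g_\mu$ and $U(x)=\lambda|x|^2+\log g(x)$, so that $J=\int U\,d\mu$.

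## A Known Lemmas

We use the classical identities [16]

$$\Lambda(t)=\Gamma(\tfrac K2)\Big(\frac2t\Big)^{K/2-1}I_{K/2-1}(t)=\prod_{n\ge1}\Big(1+\frac{t^2}{j_n^2}\Big),\qquad \Lambda''+\frac{K-1}t\Lambda'=\Lambda .$$

Here $I_\nu$ is the modified Bessel function, and the $j_n$ are the positive zeros of the ordinary Bessel function of order $K/2-1$.

**Lemma A.1.** *Let $\kappa>0$ and $a=A(\kappa)$.*

1. *We have $Ka\le\kappa$ and $\dfrac{(K-1)a}{1-a^2}\le\kappa\le\dfrac{Ka}{1-a^2}$.*
2. *For $t\ge0$, we have $\log\Lambda(t)-\log\Lambda(\kappa)\ge a(t-\kappa)$.*
3. *If $a\le\frac12$ and $0\le s\le1$, then $\log\Lambda(\kappa\sqrt{1-s})-\log\Lambda(\kappa)\ge-\frac{a\kappa}2\big(s+\frac{s^2}6\big)$.*

*Proof.* The function

$$B(y)=2\frac{d}{dy}\log\Lambda(\sqrt y)=\frac{A(\sqrt y)}{\sqrt y}=\sum_n\frac2{y+j_n^2}$$

is decreasing and convex, with $B(0)=1/K$. Hence $A(t)/t\le1/K$ and $A'(t)\le A(t)/t$. Also $A'>0$, because $A'$ is a variance. Part 1 now follows from $A'=1-A^2-(K-1)A/t$. Part 2 is the convexity of $\log\Lambda$.

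For part 3, part 1 gives $1/K\le4a/(3\kappa)$. By convexity,

$$B(\kappa^2(1-s))\le(1-s)\frac a\kappa+\frac sK\le\frac a\kappa\Big(1+\frac s3\Big).$$

Integrating in $s$ proves the claim. ∎

## B Reduction to a Quadratic Energy

For $v\ge0$, let

$$G(v)=\sup_{0\le\theta<1}(1-\theta^2)^{3/2}e^{\theta v},$$

and define

$$\tilde k(x,y)=e^{\lambda(|x|^2+|y|^2)/2}\,k(x,y)\,G\Big(\tfrac14\big||x|^2-|y|^2\big|\Big).$$

**Lemma B.1.** *Let $\lambda\ge\frac12$. Put $w=1+\frac12(J-U)$ and $\nu=w_+\mu$, where $w_+=\max(w,0)$. Then $\nu(\mathbb R^K)\ge1$ and*

$$e^{J}\ge\iint\tilde k\,d\nu\,d\nu .$$

*Equality requires $w>0$ $\mu$-almost everywhere. If $\mu$ is carried by a centered sphere, equality requires $w=1$ $\mu$-almost everywhere.*

*Proof.* Since $\int w\,d\mu=1$, the mass of $\nu$ is at least one. Set

$$P(x)=\frac{e^J}{g(x)}=e^{\lambda|x|^2+2(w(x)-1)}.$$

By the definition of $g$ and the symmetry of $k$,

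$$e^J=\iint k(x,y)\,\frac{P(x)+P(y)}2\,d\mu(x)\,d\mu(y).\tag{1}$$

Fix $|x|\ge|y|$ and $0\le\theta<1$. The AM–GM inequality with weights $(1\pm\theta)/2$ gives

$$\frac{P(x)+P(y)}2\ge e^{-d(\theta)}P(x)^{(1+\theta)/2}P(y)^{(1-\theta)/2},$$

where

$$d(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}\le-\tfrac12\log(1-\theta^2).$$

The product of the two powers of $P$ equals

$$e^{\lambda(|x|^2+|y|^2)/2}\;e^{\theta\lambda(|x|^2-|y|^2)/2}\;e^{(1+\theta)w(x)-1}\;e^{(1-\theta)w(y)-1}.$$

Since $e^{s-1}\ge s_+$, the last two factors have product at least $(1-\theta^2)w_+(x)w_+(y)$. Now use $\lambda\ge\frac12$ and take the supremum over $\theta$. This shows that the integrand in (1) is at least $\tilde k(x,y)w_+(x)w_+(y)$.

The integrand in (1) is strictly positive, so equality requires $w>0$ almost everywhere. On a centered sphere $G=1$, and the argument with $\theta=0$ is strict unless $w(x)=w(y)=1$. ∎

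## C Optimality of the Sphere

In this appendix $K\ge128$, $a=1-\lambda\in(0,\frac12]$, $A(\kappa)=a$, and $R=\sqrt\kappa$. We write

$$E_*=e^{J(\omega_\kappa)}=e^{-a\kappa}\Lambda(\kappa).$$

We repeatedly use

$$Ka\le\kappa\le\tfrac23K,\qquad 1-\sqrt{1-T^2}\le0.536\,T^2\quad\text{for }|T|\le\tfrac12 .\tag{2}$$

### C.1 The Feature Map

For $x\in\mathbb R^K$ and $\delta\in\mathbb R$, define a function in $L^2(\mathbb R^K)$ by

$$\psi_{x,\delta}(z)=(2/\pi)^{K/4}\exp\Big(\tfrac\lambda2|x|^2+\tfrac K2\delta-|e^\delta z-x|^2\Big).$$

With $T=\tanh(\delta-\delta')$, Gaussian integration gives

$$\langle\psi_{x,\delta},\psi_{y,\delta'}\rangle=(1-T^2)^{K/4}\exp\Big(-\tfrac a2(|x|^2+|y|^2)+\tfrac T2(|x|^2-|y|^2)+\sqrt{1-T^2}\,\langle x,y\rangle\Big).\tag{3}$$

Choose $\delta$ as a function of the radius by

$$\tanh\delta(r)=\begin{cases}a\,(1-R/r),&r\ge R,\\[2pt]-\frac a4\,(1-r^2/R^2),&0\le r\le R.\end{cases}$$

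This function is continuous, and $|\tanh\delta(r)|\le\frac18$ for $r\le R$. Moreover,

$$0\le r\,\frac{d\delta}{dr}\le\frac12\qquad(r\ne R).\tag{4}$$

Indeed, for $r>R$ this derivative equals $(aR/r)/(1-a^2(1-R/r)^2)\le a$. For $r<R$ it is at most $\frac14\cdot\frac{64}{63}$.

Our features are the nonnegative functions

$$\Psi_x=\begin{cases}\psi_{x,\delta(|x|)},&|x|\ge R,\\[2pt]\min\{\psi_{x,\delta(|x|)},\ e^{3K/40}\psi_{x,0}\},&|x|<R,\end{cases}\qquad\qquad\bar\Psi=\int\Psi_x\,d\omega_\kappa(x).$$

The pointwise minimum limits the overlap between inner points and very distant points.

### C.2 The Kernel Inequality

**Lemma C.1.** *For all $x,y$, we have $\langle\Psi_x,\Psi_y\rangle\le\tilde k(x,y)$.*

*Proof.* Let $r=|x|\ge r'=|y|$, and put $v=(r^2-r'^2)/4$ and $\Delta=\delta(r)-\delta(r')\ge0$. By (3), an overlap with parameter $T$ is at most $e^{\lambda(r^2+r'^2)/2}k(x,y)e^{H(T)}$, where

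$$H(T)=\tfrac K4\log(1-T^2)+2Tv+rr'\big(1-\sqrt{1-T^2}\big).$$

**Case 1: $\tanh\Delta\le\frac38$.** Put $T=\tanh\Delta$. Removing the truncation only increases the overlap, so it suffices to prove $H(T)\le\log G(v)$.

If $r'>0$, let $\ell=\log(r/r')$. By (4), $\Delta\le\ell/2$. Therefore

$$rr'\big(1-\sqrt{1-T^2}\big)=rr'\,T\tanh(\Delta/2)\le\tfrac T4\,rr'\sinh\ell=\tfrac12Tv .$$

The resulting bound is trivial when $r'=0$. With $\theta=\frac52T<1$, we obtain

$$H(T)\le\tfrac K4\log(1-T^2)+\theta v .$$

Since $K/6\ge21$, it remains to check that $(1-T^2)^{21}\le1-\frac{25}4T^2$. As functions of $T^2$, the left side is convex and the right side is affine. They agree at $T=0$. At $T=\frac38$ we have $(55/64)^{21}\le e^{-189/64}<31/256$, as required.

**Case 2: $\tanh\Delta>\frac38$.** In this case $r>R$. Put

$$\bar r=\max(r',R),\qquad q=\bar r/r\in(0,1),\qquad T=\tanh\big(\delta(r)-\delta(\bar r)\big).$$

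Subadditivity of $\tanh$ gives $T>\frac38-\frac18=\frac14$. By construction, $\Psi_y\le e^{3K/40}\psi_{y,\delta(\bar r)}$. It therefore suffices to prove $H(T)+\frac{3K}{40}\le\log G(v)$.

With $c=R/\bar r\le1$, the subtraction formula for $\tanh$ gives

$$\frac14<T=\frac{ac(1-q)}{1-a^2(1-c)(1-cq)}\le a(1-q)\le\frac{1-q}2,\tag{5}$$

because the denominator is at least $c$.

Take $\theta=1-q/5$. Then $\theta-2T\ge4q/5$ and $v\ge r^2(1-q^2)/4$. Using (2) and $r'\le qr$,

$$\theta v-H(T)\ \ge\ \tfrac15r^2q(1-q^2)-0.134\,r^2q(1-q)^2=r^2q(1-q)(0.066+0.334\,q).$$

Now $r^2q^2=\bar r^2\ge\kappa\ge Ka$, so (5) gives $r^2q(1-q)\ge K/(4q)$. Hence

$$\theta v-H(T)-\frac{3K}{40}\ \ge\ K\Big(\frac{0.0165}q+0.0085\Big)\ \ge\ \frac2q+1 .$$

On the other hand,

$$-\tfrac32\log(1-\theta^2)\le\tfrac32\log\frac5q\le\tfrac32\Big(\log5-1+\frac1q\Big)<\frac2q+1 .$$

Combining the last two displays completes the proof. ∎

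### C.3 The Potential Inequality

**Lemma C.2.** *For all $x$, we have $\langle\Psi_x,\bar\Psi\rangle\ge E_*$, with equality if and only if $|x|=R$. In particular, $\|\bar\Psi\|^2=E_*$.*

*Proof.* Let $r=|x|$ and $T=\tanh\delta(r)$. Averaging (3) over the sphere gives $\langle\psi_{x,\delta(r)},\bar\Psi\rangle=E_*e^\beta$, where

$$\beta=\frac{(T-a)(r^2-\kappa)}2+\frac K4\log(1-T^2)+\log\frac{\Lambda\big(rR\sqrt{1-T^2}\big)}{\Lambda(\kappa)} .$$

If $r=R$, then $\beta=0$.

**Outside the sphere.** Put $\rho=r/R>1$ and $t=1-1/\rho$, so that $T=at$. We use Lemma A.1(2), the bounds (2), and $\log(1-T^2)\ge-\frac43T^2$. These give

$$\frac{2\beta}{a\kappa}\ \ge\ (t-1)(\rho^2-1)-\tfrac23t^2+2(\rho-1)-0.268\,\rho t^2=\big(0.732\,\rho-\tfrac23\big)t^2>0 .$$

**Inside the sphere, before truncation.** Put $t=1-r^2/\kappa\in(0,1]$ and $\tau=-T=at/4\le\frac18$. The argument of $\Lambda$ is $\kappa\sqrt{1-s}$, where

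$$s=t+(1-t)\tau^2,\qquad s\le t+\frac{t^2}{64},\qquad s\le\frac{257}{256}\,t .$$

We use Lemma A.1(3), the bound $Ka\le\kappa$, and $\log(1-\tau^2)\ge-\frac{64}{63}\tau^2$. These give

$$\frac{2\beta}{a\kappa}\ \ge\ t+\frac{t^2}4-\frac{2t^2}{63}-s-\frac{s^2}6\ \ge\ t^2\Big[\frac14-\frac2{63}-\frac1{64}-\frac16\Big(\frac{257}{256}\Big)^2\Big]\ \ge\ \frac{t^2}{32}.$$

Consequently,

$$\beta\ge\frac{Ka^2t^2}{64}=\frac{K\tau^2}4 .\tag{6}$$

**The cost of truncation.** Write $\delta=\delta(r)$ and $b=e^\delta<1$. Then $\tau=(1-b^2)/(1+b^2)$ and $\delta\le-\tau$. Completing the square,

$$\log\frac{\psi_{x,\delta}(z)}{\psi_{x,0}(z)}\le-\frac{K\tau}2+(1-b^2)\Big|z-\frac x{1+b}\Big|^2.\tag{7}$$

Fix $y$ with $|y|=R$. Under the probability density proportional to $\psi_{x,\delta}\psi_{y,0}$, we can write

$$z=\frac{bx+y}{1+b^2}+\frac\zeta{\sqrt{2(1+b^2)}},\qquad\zeta\sim\mathcal N(0,I_K).$$

The right side of (7) then equals $\frac\tau2W$, where

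$$W=|\zeta+m|^2-K,\qquad m=\sqrt{1+\tau}\,\Big(y-\frac{1-b}{1+b}\,x\Big).$$

We have $\frac{1-b}{1+b}=\frac\tau{1+\sqrt{1-\tau^2}}\le0.063$, so $|m|^2\le\frac98(1.063)^2\kappa\le0.85K$. Thus

$$\mathbb EW=|m|^2\le\frac{0.85K}{8\tau},\qquad\operatorname{Var}W=2K+4|m|^2\le5.4K .$$

The truncation is inactive when $W\le0.15K/\tau$. This holds whenever $W-\mathbb EW\le0.04K/\tau$. By Cantelli's inequality, the latter event has probability at least

$$\Big(1+\frac{5.4K}{(0.04K/\tau)^2}\Big)^{-1}\ge e^{-3375\,\tau^2/K}.$$

This bound is uniform in $y$. Averaging over $y$ and using (6),

$$\langle\Psi_x,\bar\Psi\rangle\ge E_*\exp\Big[\tau^2\Big(\frac K4-\frac{3375}K\Big)\Big]>E_*,$$

since $K^2\ge128^2>13500$. ∎

### C.4 Proof of Theorem 1

Let $\nu$ be the measure from Lemma B.1. We apply that lemma, Lemma C.1 with Tonelli's theorem, Cauchy–Schwarz, and Lemma C.2, in this order:

$$e^{J(\mu)}\ge\iint\tilde k\,d\nu\,d\nu\ge\Big\|\int\Psi_x\,d\nu\Big\|^2\ge\frac1{E_*}\Big(\int\langle\Psi_x,\bar\Psi\rangle\,d\nu\Big)^2\ge E_*\,\nu(\mathbb R^K)^2\ge E_* .$$

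Since $E_*=e^{J(\omega_\kappa)}$, this is the claimed inequality.

Suppose equality holds. Then $\nu$ has mass one and, by Lemma C.2, is carried by the sphere of radius $R$. Lemma B.1 gives $w>0$ almost everywhere, so $\mu$ is carried by the same sphere. The last assertion of Lemma B.1 then gives $\mu=\nu$.

Equality in Cauchy–Schwarz yields $\int\Psi_x\,d\mu=\bar\Psi$. On the sphere, $\Psi_x(z)$ is a fixed multiple of $e^{-|z-x|^2}$. Convolution with a Gaussian is injective, so $\mu=\omega_\kappa$. ∎

## D Proof of Theorem 2

**Lemma D.1.** *There is a constant $C_K$ such that $F\le C_K+\sqrt M$. Moreover, $F$ is weakly continuous on every set of laws on which $M$ is bounded.*

*Proof.* Partition $\mathbb R^K$ into unit cubes $Q$, and let $d_Q$ be the distance from $Q$ to the origin. Then

$$g(x)\ge e^{-K/2}\mu(Q)\qquad(x\in Q).\tag{8}$$

The inequality $-s\log s\le s\,d_Q+e^{-d_Q}$, applied to $s=\mu(Q)$, gives

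$$0\le\int_Q-\log g\,d\mu\le\int_Q\big(\tfrac K2+|x|\big)\,d\mu+e^{-d_Q}.$$

Summing over all cubes proves the first claim. Summing over distant cubes shows that the tails of the integral defining $F$ are uniformly small when $M$ is bounded. If $\mu_n\to\mu$ weakly, then $g_{\mu_n}\to g_\mu>0$ locally uniformly. The second claim follows. ∎

**Existence.** By Lemma D.1, a minimizing sequence for $J$ has bounded second moments. It therefore has a weakly convergent subsequence. The limit minimizes $J$, because $F$ is continuous along this subsequence and $M$ is lower semicontinuous.

**First variation.** Let $\mu$ be a minimizer, and set

$$\hat\mu=\mu/g,\qquad p(x)=\int k(x,y)\,d\hat\mu(y),\qquad D=U+p-J-1 .$$

By (8), $\hat\mu(Q)\le e^{K/2}$ for every unit cube. Hence $p$ is bounded on $\mathbb R^K$ and extends to an entire function on $\mathbb C^K$.

Let $\mu_\varepsilon$ be $(1-\varepsilon)\mu$ plus an atom of mass $\varepsilon$ at $x$. Using $\log(1+s)\le s$,

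$$J(\mu_\varepsilon)\le J(\mu)+\varepsilon D(x)+O(\varepsilon^2).$$

Thus $D\ge0$ everywhere. Since $\int p\,d\mu=1$, we also have $\int D\,d\mu=0$. By continuity, $D$ vanishes on the support of $\mu$.

**The support is unbounded.** Suppose it lies in the centered ball of radius $L$. Then $\log g(x)\le-\frac12(|x|-L)^2$ for $|x|\ge L$. As $\lambda<\frac12$ and $p$ is bounded, $D(x)\to-\infty$. This contradicts $D\ge0$.

**The support is null.** We use an analyticity argument in the style of Smith [14]. Suppose the support has positive Lebesgue measure. Then the real-analytic function $D$ vanishes identically. By analytic continuation,

$$g(z)=\exp\Big(J+1-p(z)-\lambda\sum_iz_i^2\Big)\qquad(z\in\mathbb C^K).$$

Since $|g(z)|\le e^{|\operatorname{Im}z|^2/2}$, we get $\operatorname{Re}(-p(z))\le C(1+|z|^2)$. The Borel–Carathéodory inequality, applied on complex lines through the origin, shows that $p$ is a polynomial. Being bounded on $\mathbb R^K$, it is constant.

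Taking Fourier transforms of tempered distributions now shows that $\hat\mu$ is a multiple of Lebesgue measure. Hence $\mu$ has a density proportional to $g$, which is proportional to $e^{-\lambda|x|^2}$. But convolving this density with $k$ gives $g\propto e^{-\lambda|x|^2/(1+2\lambda)}$, a contradiction.

**Rotational symmetry is broken.** Let $\phi$ be bounded with $\int\phi\,d\mu=0$, and put

$$\chi(x)=\frac1{g(x)}\int k(x,y)\phi(y)\,d\mu(y).$$

The function $\chi$ is also bounded. The coefficient of $\varepsilon^2$ in $J((1+\varepsilon\phi)\mu)$ is $\int\phi\chi\,d\mu-\frac12\int\chi^2d\mu$, and it must be nonnegative. With $\xi=\phi\mu$, it follows that

$$\iint k(x,y)\Big(\frac1{g(x)}+\frac1{g(y)}\Big)\,d\xi(x)\,d\xi(y)\ge0 .\tag{9}$$

Each point mass on the support of $\mu$ is a limit of normalized restrictions of $\mu$ to small balls. The kernel in (9) is continuous. Therefore (9) holds for every compactly supported signed measure $\xi$ of total mass zero on the support of $\mu$.

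Suppose $\mu$ is rotation invariant. Then $g$ is radial, positive, and tends to zero at infinity. Since the support is unbounded, it contains two spheres of radii $r_1,r_2>0$ on which $g$ takes different values $g_1,g_2$.

Intersect these spheres with a fixed plane through the origin. On the circle of radius $r_i$, let $\xi$ have angular density $c_i\cos(n\varphi)$, where $n\ge1$ and $c_i\in\mathbb R$. Then (9) says that the $2\times2$ matrix

$$\Big[e^{-(r_i^2+r_j^2)/2}\,I_n(r_ir_j)\,\big(g_i^{-1}+g_j^{-1}\big)\Big]_{i,j}$$

is positive semidefinite. Its determinant is nonnegative, so

$$\frac{I_n(r_1r_2)^2}{I_n(r_1^2)\,I_n(r_2^2)}\le\frac{4g_1g_2}{(g_1+g_2)^2}<1 .$$

As $n\to\infty$, we have $I_n(t)\sim(t/2)^n/n!$, so the left side tends to one. This contradiction proves Theorem 2. ∎

**Remark (dimension one).** The condition $D\ge0$ is necessary for every $K$ and every $\lambda>0$. Take $\mu=\omega_\kappa$ with $A(\kappa)=a=1-\lambda$, and view $D$ as a function of $|x|^2$. At $|x|^2=\kappa$, its value and first derivative vanish, and its second derivative is

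$$\tfrac12\big(A'(\kappa)-a/\kappa\big)+\tfrac14\lambda^2 .$$

For $K=1$ and $\lambda=\frac12$, this equals $\frac7{16}-\frac1{2\log3}<0$. So Theorem 1 fails in this case.

## E Proofs for Section 4

**Proof of Theorem 3.** Suppose $\kappa\le\kappa_K$. Then $\lambda=1-A(\kappa)\ge\frac12$, and Theorem 1 gives

$$F(\mu)\le F(\omega_\kappa)+\lambda\big(M(\mu)-\kappa\big),$$

with equality only at $\omega_\kappa$. This proves optimality and uniqueness.

A maximizing sequence $\mu_n$ is tight. By Lemma D.1, each of its weak limit points is a maximizer, so $\mu_n\to\omega_\kappa$ weakly. Lower semicontinuity and $M(\mu_n)\le\kappa$ give $M(\mu_n)\to\kappa$. Convergence therefore holds in the 2-Wasserstein distance.

There are $N$-point empirical laws on the sphere that converge weakly to $\omega_\kappa$. By Lemma D.1, optimal $N$-point configurations thus form a maximizing sequence, as stated in Section 4.1.

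Now suppose $a=A(\kappa)>\frac12$. For $u>\kappa$ and small $\varepsilon>0$, set

$$\mu_\varepsilon=(1-\varepsilon)\,\omega_{\kappa_\varepsilon}+\varepsilon\,\omega_u,\qquad\kappa_\varepsilon=\frac{\kappa-\varepsilon u}{1-\varepsilon}.$$

This law is centered and has covariance $(\kappa/K)I$. Let $e^{L(u)}$ be the value of $g_{\omega_\kappa}$ at radius $\sqrt u$ divided by its value at radius $\sqrt\kappa$. Then $L(u)=-u/2+O(\sqrt u)$. Differentiating,

$$\frac d{d\varepsilon}F(\mu_\varepsilon)\Big|_{\varepsilon=0}=1-L(u)-e^{L(u)}-(1-a)(u-\kappa)=\big(a-\tfrac12\big)u+O(\sqrt u).$$

This is positive for large $u$. ∎

**Proof of Corollary 4.** Rescale so that $\sigma=1$, and put $s=\gamma^2/\sigma^2\le\frac83$. By Theorem 3, $Z=X+\zeta$, where $X\sim\omega_{sK}$ and $\zeta$ is an independent standard Gaussian vector. Since $y\mapsto\log\Lambda(\sqrt y)$ is concave,

$$I(X;Z)=sK-\mathbb E\log\Lambda\big(\sqrt{sK}\,|Z|\big)\ge sK-\log\Lambda(t),\qquad t=K\sqrt{s(1+s)} .$$

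Let $\alpha=A(t)$. By Lemma A.1(1),

$$\log\Lambda(t)=\alpha t-\int_0^\alpha A^{-1}(b)\,db\le\alpha t+\tfrac{K-1}2\log(1-\alpha^2).$$

Apply $\log z\le cz-1-\log c$ with $z=1-\alpha^2$ and $c=K(1+s)/(K-1)\ge1+s$. Since $\alpha t-\frac K2(1+s)\alpha^2\le\frac{Ks}2$, we obtain

$$\log\Lambda(t)\le sK+\tfrac12-\tfrac{K-1}2\log(1+s).$$

Hence

$$I(X;Z)\ge\tfrac K2\log(1+s)-\tfrac12\big(1+\log\tfrac{11}3\big)\ge\tfrac K2\log(1+s)-1.15 .$$

Adding $h(Z\mid X)=\frac K2\log(2\pi e\sigma^2)$ completes the proof. ∎
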